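\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\DeclareMathOperator{\fdp}{fdp}
\DeclareMathOperator{\fdr}{fdr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\title{Asymptotically Sharp False Discovery Rate Bounds\\ for Stopped Monte Carlo based Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiple tests whose p-values are only accessible through Monte Carlo simulation, and ask for the false discovery rate (fdr) of the rejections established when the simulation is stopped. For a procedure with fdr $\alpha$, Gandy and Hahn give the bound $\eta\alpha$ if one stops once these rejections make up a fraction $1/\eta$ of those still possible. We determine how far this can be improved when the null p-values are independent of each other and of the remaining ones, and the coverage error of the simulation is negligible. Consider all well-behaved procedures which are symmetric within each of $G$ classes of hypotheses and never reject a p-value above $\alpha$. For fixed $G$ and $\eta$ and as $\alpha\to0$, their worst-case fdr is asymptotic to $\eta\alpha$ if $\eta\le G$ and to $G\alpha(1+\log(\eta/G))$ otherwise. For symmetric procedures the correct factor is thus $1+\log\eta$. The Benjamini-Hochberg procedure attains it even if all hypotheses are sampled equally often. If at least $k$ rejections are required, the fdr in the same family is at most $\alpha+\sqrt{2G\alpha/k}$, up to a factor tending to one as this quantity and $1/k$ tend to zero. The constant $2$ is optimal as the number of classes grows. Finally, we construct a symmetric procedure with a monotonic estimated threshold for which $\min(\eta\alpha,1)$ cannot be improved at all.
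\end{abstract}

\section{Introduction}
\label{section_introduction}
Consider $m$ hypotheses with p-values $p^\ast=(p_1^\ast,\ldots,p_m^\ast)$ and a procedure $h$ whose set of rejections $h(p^\ast)$ has a false discovery rate (fdr) of at most $\alpha$. For bootstrap and permutation tests, $p^\ast$ is usually unknown and has to be approximated by simulation.

The framework of \citet{GH16} deals with this by applying $h$ to the upper and to the lower confidence limits of $p^\ast$. After $n$ iterations one obtains two sets which satisfy
$$\lA_n\subseteq h(p^\ast)\subseteq\uA_n$$
up to an error probability $\epsilon$. The hypotheses in $\lA_n$ are reported as rejected and those in $\uA_n\setminus\lA_n$ as undecided. Deciding all hypotheses is expensive \citep{Hahn18,ZZT19}, so the simulation is normally stopped while some are left undecided.

A subset of $h(p^\ast)$ need not inherit its fdr. Lemma 2 of \citet{GH16} addresses this problem. Neglecting $\epsilon$, it states that
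\begin{equation}
\label{eq_old}
\fdr(\lA_s)\le\eta\alpha,\qquad \fdr(\uA_{s'})\le\alpha+\xi,
\end{equation}
where $s$ is the first iteration with $|\uA_n|\le\eta|\lA_n|$ and $s'$ is the first one with $|\lA_n|\ge(1-\xi)|\uA_n|$. For instance, a user who tests at level $0.05$ and stops once a quarter of the possible rejections are established is guaranteed an fdr of $0.2$. The present article asks how much of this loss is real. We assume throughout that the null p-values are independent of each other and of the remaining p-values.

The answer has three parts. First, Section \ref{section_upper} shows that the loss is governed by the symmetry of $h$. Suppose that $h$ is well-behaved in the sense of \citet{GH16}, treats the hypotheses within each of $G$ classes alike, and never rejects a p-value above $\alpha$. Up to a factor $(1-\alpha)^{-2}$ and the error $\epsilon$, the factor $\eta$ in \eqref{eq_old} can then be replaced by
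\begin{equation}
\label{eq_factor}
\begin{cases}\eta' & \text{if }\eta'\le G,\\ G\,(1+\log(\eta'/G)) & \text{if }\eta'>G,\end{cases}
\qquad\text{where }\eta'=\min(\eta,1/\alpha),
\end{equation}
however the samples are allocated (Theorem \ref{theorem_ratio}). Nothing needs to be known about the form of $h$. Theorem \ref{theorem_count} gives a second bound, with leading term $\alpha+\sqrt{2G\alpha/k}$, for users who wait for at least $k$ rejections.

Second, Section \ref{subsection_sharp} gives matching examples. The factor \eqref{eq_factor} is asymptotically exact as $\alpha\min(G,\eta)\to0$. The second bound is asymptotically exact as $\alpha\to0$ and $G\to\infty$ with $k$ proportional to $G/\alpha$. For $G=1$, the factor \eqref{eq_factor} is attained by the procedure of \citet{BH95} together with the improved na\"ive method of \citet{GH16}, which does not adapt its sampling (Section \ref{subsection_naive}).

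Third, symmetry does not help if $h$ uses an arbitrary monotonic estimate of the testing threshold, as the framework allows. The bound $\min(\eta\alpha,1)$ is then optimal for every $\alpha$ and every $\eta>1$ (Section \ref{subsection_threshold}). We also find the optimal form of the second bound in \eqref{eq_old}, which is $\alpha+\xi-\alpha\xi$ (Lemma \ref{lemma_upperset}).

The closest earlier results concern sets $S$ which are compliant with the Benjamini-Hochberg critical values, meaning that $p_i^\ast\le\alpha|S|/m$ for all $i\in S$. \citet{Su18} bounds their fdr by $\alpha(1+\log(1/\alpha))$. He shows that this is asymptotically attained if the non-null p-values are chosen as functions of the null ones. \citet{DSZ18} bound the fdr of compliant sets on the events of at least $k$ false rejections and of at least $k$ rejections, in the latter case by $\alpha+2\sqrt{\alpha/k}$. Both articles allow more dependence than we do. Their bounds, however, are tied to one sequence of critical values and do not involve $\eta$ or $G$. Ours are derived from the mere fact that $h$ controls the fdr. Our examples for \eqref{eq_factor} use Su's idea of matching the number of rejections to the smallest null p-value, but all their p-values are independent.

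For Monte Carlo tests, \citet{FBR24} observe that procedures which are valid under arbitrary dependence may be stopped at any time. For the Benjamini-Hochberg procedure they prove fdr control under particular stopping rules and caution against general ones. Our results quantify the possible damage. Excess terms of square root type also occur in the work of \citet{LB19} on data dependent group weights.

Section \ref{section_practice} evaluates the bounds numerically and Section \ref{section_discussion} discusses their limits. The proofs are deferred to the Appendix.

We write $|S|$ for the size of a set and put $0/0=0$. Inequalities between vectors, and monotonicity of functions of vectors, are meant componentwise. Results of \citet{GH16} are numbered as in the arXiv version.

\section{The setting}
\label{section_setting}

\subsection{The stopped algorithm}
Given $p^\ast$, the samples for hypothesis $i$ are Bernoulli$(p_i^\ast)$ variables, and all samples are independent. In iteration $n$, the generic algorithm of \citet{GH16} draws a batch of samples, which it may choose in the light of all earlier ones. It then updates vectors of lower limits $\underline p_n$ and upper limits $\overline p_n$. These start at $0$ and $1$ and are non-decreasing and non-increasing in $n$, respectively. The output is
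$$\lA_n=h(\overline p_n),\qquad \uA_n=h(\underline p_n).$$
By an \textit{implementation with error $\epsilon$} we mean any choice of sampling rule and limits for which the event
$$F=\{\underline p_n\le p^\ast\le\overline p_n~\forall n\}$$
has probability at least $1-\epsilon$ given $p^\ast$.

The \textit{improved na\"ive method} is the implementation which draws one sample per hypothesis and iteration and uses the confidence sequence of \citet{Lai76} with error $\epsilon/m$. After $x$ exceedances in $n$ samples, it intersects the current interval with $\{p:(n+1)\binom nxp^x(1-p)^{n-x}\ge\epsilon/m\}$. By Hoeffding's inequality the resulting length is at most
\begin{equation}
\label{eq_length}
\sqrt{2\log((n+1)m/\epsilon)/n}.
\end{equation}

For $\eta\ge1$ and $\xi\in(0,1)$ we consider the stopping times
$$s=\min\{n\ge1:|\uA_n|\le\eta|\lA_n|\},\qquad s'=\min\{n\ge1:|\lA_n|\ge(1-\xi)|\uA_n|\}.$$
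Nothing is reported at an infinite time. By a convention for vanishing denominators, the time $s$ of \citet{GH16} also stops whenever $\lA_n$ is empty. Our upper bounds cover this version too. Our examples use the definition above, since the other one typically ends the improved na\"ive method in its first iteration.

\subsection{Conditions on the p-values and on the procedure}
Let $H_0$ be the index set of the true null hypotheses. For a random set $S$ let $\fdp(S)=|S\cap H_0|/|S|$ and $\fdr(S)=\E\fdp(S)$. The expectation is over both $p^\ast$ and the samples. The following condition is in force throughout.

\begin{condition}
\label{condition_model}
The p-values $p_i^\ast$, $i\in H_0$, are independent, satisfy $\PP(p_i^\ast\le t)\le t$ for $t\in[0,1]$, and are jointly independent of the remaining p-values.
\end{condition}

A \textit{model} is a set $H_0$ together with a distribution of $p^\ast$ satisfying Condition \ref{condition_model}. A procedure $h$, that is, a measurable map from $[0,1]^m$ to the subsets of $\{1,\ldots,m\}$, \textit{has level} $\alpha\in(0,1)$ if $\fdr(h(p^\ast))\le\alpha$ in every model.

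\begin{definition}
\label{definition_h}
\begin{enumerate}
\item $h$ is monotonic if $q\le p$ implies $h(p)\subseteq h(q)$.
\item A monotonic $h$ is well-behaved if $h(q)=h(p)$ whenever $q_i\le p_i$ for all $i\in h(p)$ and $q_i\ge p_i$ for all $i\notin h(p)$.
\item $h$ has $G$ classes if $\{1,\ldots,m\}$ can be split into sets $C_1,\ldots,C_G$, some possibly empty, such that permuting p-values within any $C_g$ permutes the decisions accordingly.
\item $h$ is $\kappa$-bounded if $p_i\le\kappa$ for all $p$ and all $i\in h(p)$.
\end{enumerate}
\end{definition}

The first two notions are those of \citet{GH16} at a fixed threshold. We do not need their further requirement that $h$ be constant near $p^\ast$. An $\alpha$-bounded procedure only rejects hypotheses which are also significant without any correction.

Let $\HH(\alpha,G)$ be the set of all well-behaved, $\alpha$-bounded procedures of level $\alpha$ with $G$ classes, for any $m$. The procedures of Bonferroni, Holm, Hochberg and Benjamini-Hochberg belong to $\HH(\alpha,1)$. Several classes arise if, say, different types of outcome are given different weights or are tested separately.

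\section{Improving the existing bounds}
\label{section_upper}

\subsection{Level $\alpha$ restricts every single rejection set}
Control of the fdr is a statement about an average. For the procedures considered here, it also constrains the output at every input.

\begin{lemma}
\label{lemma_envelope}
Let $h$ be a well-behaved procedure of level $\alpha$ with $G$ classes and let $\beta=\alpha/(1-\alpha)$. For $q\in[0,1]^m$ let $S=h(q)$, $r_g=|C_g\setminus S|$ and $t_g=\max\{q_i:i\in S\cap C_g\}$, where $\max\emptyset=0$. Then
\begin{enumerate}
\item $(r_g+1)\,t_g\le\beta|S|$ for each $g$,
\item $\sum_{g=1}^G r_gt_g\le\beta(|S|+1)$.
\end{enumerate}
\end{lemma}

The proof evaluates $h$ in models whose p-values are zero or uniform. \citet{FDR09} use such models to derive their asymptotically optimal rejection curve. Since Lemma \ref{lemma_envelope} holds for every $q$, it applies to the upper confidence limits, however strongly sampling and stopping have made them dependent.

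\subsection{Upper bounds}
For $y,\gamma>0$ define
$$L(y,\gamma)=\int_0^y\min(1,\gamma/x)\,dx=\begin{cases}y & y\le\gamma,\\ \gamma\,(1+\log(y/\gamma)) & y>\gamma.\end{cases}$$
Then $L(y,c\gamma)\le cL(y,\gamma)$ for $c\ge1$, and $L(\min(\eta\alpha,1),G\alpha)$ is $\alpha$ times the factor \eqref{eq_factor}.

\begin{theorem}
\label{theorem_ratio}
Let $h$ be a well-behaved procedure of level $\alpha$ with $G$ classes and consider any implementation with error $\epsilon$. Let $\eta\in[1,\infty]$ and let $T$ be a random time at which $\lA_T=\emptyset$ or $|\uA_T|\le\eta|\lA_T|$. Put $y=\min(\eta\alpha,1)$ and, for $\kappa\in(0,1)$,
$$\gamma_\kappa=\frac{G\alpha}{(1-\alpha)(1-\kappa)}.$$
\begin{enumerate}
\item If $h$ is $\kappa$-bounded, then $\fdr(\lA_T)\le L(y,\gamma_\kappa)+\epsilon$.
\item In any case, $\fdr(\lA_T)\le L(y,\gamma_\kappa)+\dfrac{18\,G\alpha}{(1-\alpha)\kappa}+\epsilon$ for every $\kappa\in(0,1)$.
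\item For the Benjamini-Hochberg procedure, $\fdr(\lA_T)\le\alpha(1+\log\min(\eta,1/\alpha))+\epsilon$.
\end{enumerate}
\end{theorem}

The choice $\eta=\infty$ allows every random time. In that case the third part is the bound of \citet{Su18}.

\begin{remark}
\normalfont
Boundedness only affects constants. For $\alpha\le1/2$, the smaller of the old bound $y$ and the bound in the second part with $\kappa=1/2$ is at most an absolute constant times $L(y,G\alpha)$, apart from $\epsilon$. If $y/(G\alpha)\to\infty$, letting $\kappa\to0$ slowly gives $(1+o(1))L(y,G\alpha)+\epsilon$.
\end{remark}

The next result shows that the ratio $\eta$ becomes irrelevant once there are many rejections.

\begin{theorem}
\label{theorem_count}
Let $h\in\HH(\alpha,G)$ and consider any implementation with error $\epsilon$. Let $k\in\N$ be such that $\rho=\alpha+\sqrt{2G\alpha/k}<1$, and let $T$ be a random time at which $\lA_T=\emptyset$ or $|\lA_T|\ge k$. Then
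$$\fdr(\lA_T)\le\frac{1+1/k}{(1-\rho)^2}\,\rho+\epsilon.$$
For the Benjamini-Hochberg procedure, $\fdr(\lA_T)\le\alpha+\sqrt{2\alpha/k}+\epsilon$.
\end{theorem}

For the set $\uA_{s'}$, only a small improvement of \eqref{eq_old} is possible.

\begin{lemma}
\label{lemma_upperset}
For a monotonic procedure of level $\alpha$ and any implementation with error $\epsilon$, $\fdr(\uA_{s'})\le\alpha+\xi-\alpha\xi+\epsilon$. For the Benjamini-Hochberg procedure, the supremum of $\fdr(\uA_{s'})$ over all $m$, models and such implementations is at least $(1-\epsilon)(\alpha+\xi-\alpha\xi)$.
\end{lemma}

\section{Limits to further improvement}
\label{section_lower}

\subsection{Both bounds are asymptotically sharp}
\label{subsection_sharp}
Take the supremum of $\fdr(\lA_s)$ over all $h\in\HH(\alpha,G)$, all models and all implementations with error $\epsilon$, and let $\Phi(\alpha,G,\eta)$ be its limit as $\epsilon\downarrow0$. Define $\Psi(\alpha,G,k)$ in the same way with $s$ replaced by $\min\{n\ge1:|\lA_n|\ge k\}$.

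\begin{theorem}
\label{theorem_sharp}
\begin{enumerate}
\item Along any sequence of parameters with $\eta\in[1,\infty)$ and $\alpha\min(G,\eta)\to0$,
$$\Phi(\alpha,G,\eta)=(1+o(1))\,L(\min(\eta\alpha,1),G\alpha).$$
\item If $\alpha\to0$, $G\to\infty$ and $\alpha k/G\to x\in(0,\infty)$, then
$$\Psi(\alpha,G,k)=(1+o(1))\left(\alpha+\sqrt{2G\alpha/k}\right).$$
\end{enumerate}
\end{theorem}

For fixed $G$ and $\eta$, the bound $\eta\alpha$ is therefore asymptotically optimal on $\HH(\alpha,G)$ if and only if $\eta\le G$. One procedure gives both lower bounds.

\begin{example}
\label{example_classes}
\normalfont
Take $G$ classes of $\nu$ hypotheses each and let $\alpha'=\alpha(1-\alpha)$. Within each class, apply the step-down procedure with critical values
$$c_j=\frac{\alpha'(j-1)+\alpha^2/G}{\nu},\qquad j=1,\ldots,\nu.$$
That is, reject hypotheses in the order of their p-values for as long as the $j$th smallest one is at most $c_j$. This procedure belongs to $\HH(\alpha,G)$ (Appendix \ref{appendix_sharp}). Each rejection raises the threshold in its own class. The worst implementations establish true rejections first in those classes where a higher threshold happens to capture null p-values.
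\end{example}

\subsection{The improved na\"ive method attains the logarithm}
\label{subsection_naive}
The implementations behind Theorem \ref{theorem_sharp} are tailored to the model. For one class this is unnecessary: the stopping time $s$ alone causes the whole loss.

\begin{theorem}
\label{theorem_naive}
Apply the improved na\"ive method with error $\epsilon<1/3$ to the Benjamini-Hochberg procedure at level $\alpha$, and let $\eta\in[1,\infty)$. Take the supremum of $\fdr(\lA_s)$ over all $m$ and all models with uniform null p-values and constant non-null p-values. For every $M\in\N$ it is at least
\begin{equation}
\label{eq_naive}
(1-3\epsilon)\,\alpha(1-\alpha)e^{-\alpha M}\sum_{\ell=1}^M\frac1{\max(\ell,\lceil M/\eta\rceil)}.
\end{equation}
As $\alpha,\epsilon\to0$ it is at least $(1-o(1))\,\alpha(1+\log\min(\eta,1/\alpha))$, uniformly in $\eta$.
\end{theorem}

The proof places non-null p-values slightly below successive critical values, at rapidly decreasing distances. Under equal sampling their upper limits pass these values one after another. The algorithm stops at the moment when the smallest null p-value can first be rejected.

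\subsection{Estimated thresholds can remove the improvement}
\label{subsection_threshold}
\citet[Section 3]{GH16} allow the testing threshold to be a monotonic function $\hat\alpha$ of the p-values, which they enclose in a plug-in interval. Suppose that $\hat\alpha$ is non-increasing and that each p-value is simply compared with the threshold. Their algorithm then coincides with the one of Section \ref{section_setting} for
\begin{equation}
\label{eq_estimated}
h(p)=\{i:p_i\le\hat\alpha(p)\}.
\end{equation}
This map is monotonic, so \eqref{eq_old} applies to it. It need not be well-behaved, although it would be at any fixed threshold.

\begin{theorem}
\label{theorem_threshold}
Let $\alpha\in(0,1)$, $\eta\in(1,\infty)$, $\epsilon\in(0,1/3)$ and $\delta>0$. There are $m$, a symmetric non-increasing function $\hat\alpha:[0,1]^m\to[0,\alpha]$ and a model such that \eqref{eq_estimated} has level $\alpha$ and the improved na\"ive method with error $\epsilon$ satisfies
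$$\fdr(\lA_s)\ge(1-3\epsilon)\min(\eta\alpha,1)-\delta.$$
\end{theorem}

In particular, ``well-behaved'' cannot be weakened to ``monotonic'' in Theorem \ref{theorem_ratio}. The construction is given in Appendix \ref{appendix_threshold}.

\section{Using the bounds in practice}
\label{section_practice}
Table \ref{table_bounds} compares the bounds for the Benjamini-Hochberg procedure. For the user in the introduction, with $\alpha=0.05$ and $\eta=4$, the guarantee improves from $0.2$ to $0.12$. No guarantee below $0.081$ is possible.

\begin{table}[ht]
\begin{center}
\caption{Bounds on the worst-case value of $\fdr(\lA_s)$ as $\epsilon\to0$.\label{table_bounds}}
\medskip
\begin{tabular}{r|ccc|ccc}
& \multicolumn{3}{c|}{$\alpha=0.05$} & \multicolumn{3}{c}{$\alpha=0.01$}\\
$\eta$ & $\eta\alpha$ & upper & lower & $\eta\alpha$ & upper & lower\\
\hline
2 & 0.100 & 0.085 & 0.064 & 0.020 & 0.017 & 0.014\\
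4 & 0.200 & 0.120 & 0.081 & 0.040 & 0.024 & 0.019\\
8 & 0.400 & 0.154 & 0.086 & 0.080 & 0.031 & 0.024\\
20 & 1.000 & 0.200 & 0.086 & 0.200 & 0.040 & 0.029
\end{tabular}
\end{center}
Upper: Theorem \ref{theorem_ratio}, rounded up. Lower: \eqref{eq_naive}, rounded down, with $M=\min(\eta,7)$ for $\alpha=0.05$ and $M=\eta$ for $\alpha=0.01$.
\end{table}

To obtain an fdr of at most $\alpha_0+\epsilon$ at time $s$, it suffices to run the procedure at level $\alpha_0/(1+\log\eta)$ instead of $\alpha_0/\eta$. By Theorem \ref{theorem_naive}, no smaller constant divisor works for all $\alpha_0$ and $\epsilon$.

When many rejections are expected, Theorem \ref{theorem_count} is more useful. Let $\alpha=0.1$. A user who decides in advance to report only after $2000$ rejections have been established is guaranteed an fdr of $0.11+\epsilon$, however many hypotheses are undecided. The bound \eqref{eq_old} gives this guarantee only for $\eta\le1.1$.

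\section{Discussion}
\label{section_discussion}
\citet{GH16} introduced well-behaved procedures in order to obtain convergence of their algorithm. The same property limits the fdr before convergence. Under Condition \ref{condition_model} and for small $\alpha$, the worst-case loss grows linearly in $\eta$ up to the number of classes, then logarithmically, and it stops growing at $\eta=1/\alpha$.

Our upper bounds hold for every $m$, whereas Theorem \ref{theorem_sharp} matches them only asymptotically. We have not determined $\Phi$ at a fixed level, nor the best constant in Theorem \ref{theorem_count} for fixed $G$. The examples are worst cases and do not describe typical data. In particular, Theorem \ref{theorem_threshold} uses a specially constructed threshold and makes no statement about the usual estimators of the proportion of true null hypotheses.

\appendix
\section{Proofs}
We will use the result of \citet{Simes86} that, for $c\in(0,1)$, the order statistics of $\nu$ independent uniform variables on $[0,1]$ exceed $c/\nu,2c/\nu,\ldots,c$, respectively, with probability $1-c$.

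All examples use Lai's intervals. We call a hypothesis \textit{resolved} if its interval contains none of the finitely many critical values in question. Suppose its p-value almost surely differs from them. By \eqref{eq_length}, a large fixed number of samples then resolves it on $F$, except for values of $p^\ast$ of arbitrarily small probability. We omit these exceptional events, as they do not affect the stated lower bounds.

\subsection{Proofs of Section \ref{section_upper}}

\begin{proof}[Proof of Lemma \ref{lemma_envelope}]
Let $q'$ equal $q$ on $S$ and $1$ elsewhere. As $h$ is well-behaved, $h(q')=S$. Consider a class with $S\cap C_g\ne\emptyset$ and pick $i\in S\cap C_g$ with $q_i=t_g$. For $j\in\{i\}\cup(C_g\setminus S)$ we claim that
\begin{equation}
\label{eq_swap}
p=0\text{ on }S\setminus\{i\}\text{ and }p_j\le t_g\quad\Longrightarrow\quad j\in h(p).
\end{equation}
Indeed, exchanging the entries $i$ and $j$ of $q'$ gives a vector $q''\ge p$, and $j\in h(q'')$ by symmetry.

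Next, let $N$ be a sum of independent indicators $B_j$ with $\E N=\mu$, and let $d\ge0$. By Jensen's inequality,
$$\E\frac N{d+N}=\sum_j\PP(B_j=1)\,\E\frac1{d+1+N-B_j}\ge\frac\mu{d+1+\mu}.$$
Hence $\E(N/(d+N))\le\alpha$ implies $\mu\le\beta(d+1)$.

1. Take the model in which the hypotheses in $S\setminus\{i\}$ are false with p-value $0$ and all others are true with uniform p-values. Let $N$ count the $j\in\{i\}\cup(C_g\setminus S)$ with $p_j\le t_g$. By \eqref{eq_swap}, $\fdp(h(p))\ge N/(d+N)$ with $d=|S|-1$. Here $\mu=(r_g+1)t_g$.

2. Now let all hypotheses in $S$ be false with p-value $0$. Let $N$ count, over all classes, the $j\in C_g\setminus S$ with $p_j\le t_g$. The same argument applies with $d=|S|$ and $\mu=\sum_gr_gt_g$.
\end{proof}

For the upper bounds we condition on the non-null p-values, which again gives a model. After enlarging the probability space, we may write $p_i^\ast=\psi_i(U_i)$ for $i\in H_0$. Here $U=(U_i)_{i\in H_0}$ has independent uniform entries and $\psi_i$ is the quantile function of $p_i^\ast$, so that $p_i^\ast\ge U_i$. Let $R=|h(p^\ast)|$ and $V=|h(p^\ast)\cap H_0|$. For monotonic $h$, $R$ is a non-increasing function of $U$.

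The following lemma is the main step towards Theorem \ref{theorem_ratio}.

\begin{lemma}
\label{lemma_selection}
Let $h$ be monotonic of level $\alpha$. For $i\in H_0$ let $w_i>0$ be a non-increasing function of $U$ which does not depend on $U_i$, and suppose $\sum_i\E w_i\le\gamma$. Put $N(x)=|\{i\in H_0:U_i\le w_ix\}|$. Let $0\le v\le k\le m$ be random integers such that, whenever $v>0$,
$$v\le N(k),\qquad v\le V,\qquad k\ge R/\eta.$$
Then $\E(v/k)\le L(\min(\eta\alpha,1),\gamma)$.
\end{lemma}

\begin{proof}
Every non-increasing function $K\ge0$ of $U$ satisfies
\begin{equation}
\label{eq_BR}
\E\,\frac{N(K)}K\le\gamma.
\end{equation}
This is the argument of \citet{BR08}. Fix all entries of $U$ but $U_i$. The values of $U_i$ with $U_i\le w_iK$ form an interval with endpoints $0$ and $u$, say, and $K\ge u/w_i$ in its interior. Hypothesis $i$ thus contributes at most $w_i$ to the conditional expectation.

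For $x\in(0,1]$ let $K_x$ be the largest $j\in\{0,\ldots,m\}$ with $N(j)\ge xj$. It is non-increasing in $U$. If $v/k\ge x$, then $K_x\ge1$ and $N(K_x)/K_x\ge x$. By \eqref{eq_BR}, $\PP(v/k\ge x)\le\gamma/x$. Integrating over $x$, as in \citet{Su18}, gives $\E(v/k)\le L(1,\gamma)$.

It remains to treat $\eta\alpha<1$. For every $\theta_0\ge1/\eta$,
\begin{equation}
\label{eq_window}
\frac vk\le\frac V{\theta_0R}+\int_{1/\eta}^{\theta_0}\frac{N(\theta R)}{\theta R}\,\frac{d\theta}\theta.
\end{equation}
This is clear if $v=0$ or $k\ge\theta_0R$. Otherwise it follows from
$$\frac vk=\frac v{\theta_0R}+\int_{k/R}^{\theta_0}\frac v{\theta^2R}\,d\theta,$$
because $k/R\ge1/\eta$ and $v\le N(\theta R)$ for $\theta\ge k/R$. Taking expectations in \eqref{eq_window} and using \eqref{eq_BR} with $K=\theta R$ yields
$$\E(v/k)\le\alpha/\theta_0+\gamma\log(\eta\theta_0).$$
For $\theta_0=\max(1/\eta,\alpha/\gamma)$ the right hand side equals $L(\eta\alpha,\gamma)$.
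\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_ratio}]
The complement of $F$ contributes at most $\epsilon$. Let $S=\lA_T$ and $k=|S|$. We set $v=0$ unless $F$ occurs and $k\ge1$, and argue on that event. There $S=h(q)$ for $q=\overline p_T$, and $q_i\ge U_i$ for $i\in H_0$. Moreover $S\subseteq h(p^\ast)$ and $k\ge R/\eta$.

1. Call a class \textit{heavy} if it contains some $i\in S\cap H_0$ with $U_i>\kappa$. Let $v$ be the number of elements of $S\cap H_0$ in the other classes. For $i\in C_g\cap H_0$ let $Y_i$ count the $j\in C_g\cap H_0$, $j\ne i$, with $U_j>\kappa$, and put $w_i=\beta/(1+Y_i)$.

If $i$ is counted in $v$, then $Y_i\le r_g$, so $U_i\le t_g\le w_ik$ by Lemma \ref{lemma_envelope}. Hence $v\le N(k)$. Let $\nu_g=|C_g\cap H_0|$. As $Y_i$ is binomial with parameters $\nu_g-1$ and $1-\kappa$,
$$\E\frac1{1+Y_i}=\frac{1-\kappa^{\nu_g}}{\nu_g(1-\kappa)},$$
an identity familiar from \citet{STS04}. Thus $\sum_i\E w_i\le\gamma_\kappa$, and Lemma \ref{lemma_selection} gives $\E(v/k)\le L(y,\gamma_\kappa)$. For a $\kappa$-bounded procedure no class is heavy.

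2. It remains to bound the contribution of a heavy class $C_g$, which is at most $\nu/k$ for $\nu=\nu_g$. Let $D_1\le\cdots\le D_\nu$ be the ordered values of $1-U_i$, $i\in C_g\cap H_0$, and put
$$\Theta=\max\left(1,\,2\nu\max_l D_l/l\right),\qquad b=\lfloor\nu/\Theta\rfloor.$$
We claim that $b\le r_g+2\alpha k$. Assume $b>r_g$, and let $q'$ be as in the proof of Lemma \ref{lemma_envelope}. Let $B$ consist of $b$ indices of $C_g$ with the largest entries of $q'$, chosen so that $C_g\setminus S\subseteq B$. For $l\le b$, the $l$th largest entry of $q'$ on $B$ is at least $1-D_l\ge1-l/(2b)$.

Keeping $q'$, $S$ and $B$ fixed, consider a new model in which the hypotheses in $S\setminus B$ are false with p-value $0$ and all others are true with uniform p-values. Apply Simes' result to $1-p_j$, $j\in B$. With probability $1/2$, the $l$th largest p-value on $B$ is at most $1-l/(2b)$ for all $l$. In that case $p\le q'$ after a permutation of $B$. Hence $h(p)$ contains at least $|S\cap B|=b-r_g$ true null hypotheses, while there are only $k-(b-r_g)$ false ones. This gives $\alpha\ge(b-r_g)/(2k)$, which is the claim.

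As the class is heavy, $t_g>\kappa$, and $r_g+1\le\beta k/\kappa$ by Lemma \ref{lemma_envelope}. Therefore
$$\nu/\Theta\le r_g+1+2\alpha k\le3\beta k/\kappa,$$
and the class contributes at most $3\beta\Theta/\kappa$. The sequence $D_l/l$ is a reverse martingale and $\E D_1^2\le2/\nu^2$. Doob's inequality gives $\E\Theta^2\le1+16\nu^2\,\E D_1^2\le33$, so $\E\Theta<6$. Summing over the classes proves the second part.

3. For the Benjamini-Hochberg procedure, every $i\in S$ has $q_i\le\alpha k/m$. Apply Lemma \ref{lemma_selection} with $v=|S\cap H_0|$, $w_i=\alpha/m$ and $\gamma=\alpha$.
\end{proof}

Theorem \ref{theorem_count} needs one more lemma. Its proof is a periodic version of the classical workload argument for the Pollaczek-Khinchine formula \citep[see][]{Asmussen03}.

\begin{lemma}
\label{lemma_queue}
Let $U_1,\ldots,U_\nu$ be independent and uniform on $[0,1]$ and let $a>1$. Then
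$$\E\sup_{t\in[0,1]}\big(|\{i:U_i\le t\}|-a\nu t\big)\le\frac1{2(a-1)}.$$
\end{lemma}

\begin{proof}
Assume $\nu\ge1$ and consider the periodic set of points $P=\bigcup_i(U_i+\mathbb Z)$. Let
$$W(t)=\sup_{u\ge t}\big(|P\cap(t,u]|-a\nu(u-t)\big).$$
As $a>1$, only $u<t+1$ matter. Thus $W$ is bounded and has period one. By rotation invariance, $\omega=\E W(t)$ does not depend on $t$. It suffices to bound $\omega$.

Between points of $P$ we have $(W^2)'=2a\nu W$. At $U_i$, the function $W$ drops from $W(U_i)+1$ to $W(U_i)$. Periodicity gives
$$2a\nu\int_0^1W(t)\,dt=\sum_{i=1}^\nu(2W(U_i)+1).$$
Let $W_i\le W$ be defined like $W$ but without the points $U_i+\mathbb Z$. Then $W(U_i)=W_i(U_i)$, and $W_i$ is independent of $U_i$, so $\E W(U_i)\le\omega$. Hence $2a\nu\omega\le\nu(2\omega+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_count}]
Let $\delta=\sqrt{G\alpha/(2k)}$, so that $\rho=\alpha+2\delta$, and let $a=1+\delta/\alpha$. Let $Z_g$ be the supremum in Lemma \ref{lemma_queue} for the $\nu_g$ variables $U_i$, $i\in C_g\cap H_0$, and let $Z=\sum_gZ_g$. Then $\E Z/k\le G\alpha/(2\delta k)=\delta$.

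Suppose that $F$ occurs and $S=\lA_T$ is non-empty. Let $v_g=|S\cap C_g\cap H_0|$ and $v=\sum_gv_g$. In the notation of Lemma \ref{lemma_envelope}, $v_g\le a\nu_gt_g+Z_g$, $\nu_g\le r_g+v_g$ and $t_g\le\alpha$. The second part of that lemma yields
$$v\le a\beta(|S|+1)+a\alpha v+Z.$$
Since $a\alpha=\alpha+\delta<1$ and $|S|\ge k$,
$$\fdr(\lA_T)-\epsilon\le\frac1{1-\alpha-\delta}\left(\frac{(\alpha+\delta)(1+1/k)}{1-\alpha}+\delta\right)\le\frac{(1+1/k)\rho}{(1-\rho)^2}.$$
For the Benjamini-Hochberg procedure, take $G=1$. Then $\nu_1t_1\le\alpha|S|$ gives $v/|S|\le\alpha+\delta+Z/k$ directly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma_upperset}]
Suppose that $F$ occurs and $\uA_{s'}\ne\emptyset$. Then $R\ge(1-\xi)|\uA_{s'}|$, and $\uA_{s'}$ contains at least $R-V$ false null hypotheses. Hence $\fdp(\uA_{s'})\le\xi+(1-\xi)V/R$, which gives the upper bound.

For the lower bound fix $\xi'\in(0,\xi)$ and let $m=M^2$. Take $M$ false null hypotheses with p-value $0$ and let the other p-values be uniform nulls. In the first iteration, leave $\lfloor M\xi'/(1-\xi')\rfloor$ fixed true null hypotheses unsampled and resolve all other hypotheses.

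Let $N_j$ be the number of resolved null p-values below $\alpha j/m$. The sequence $N_j/j$ is a reverse martingale, so Doob's inequality shows that $N_j/j\to\alpha$ in probability as $M\to\infty$, uniformly in $M\le j\le m$. On $F$ it follows that
$$\frac{|\lA_1|}M\to\frac1{1-\alpha},\qquad\frac{|\uA_1|}M\to\frac1{(1-\xi')(1-\alpha)}$$
in probability. With probability at least $1-\epsilon-o(1)$ we thus have $s'=1$ and $\fdp(\uA_1)=1-(1-\xi')(1-\alpha)+o(1)$. Now let $\xi'\uparrow\xi$.
\end{proof}

\subsection{Proofs of Section \ref{subsection_sharp}}
\label{appendix_sharp}
Two lemmas prepare the proof of Theorem \ref{theorem_sharp}.

\begin{lemma}
\label{lemma_example}
The procedure of Example \ref{example_classes} belongs to $\HH(\alpha,G)$.
\end{lemma}

\begin{proof}
Step-down procedures with non-decreasing critical values are well-behaved \citep[Lemma 3]{GH16}, and applying one in each class preserves this property. Also $c_\nu\le\alpha$. It remains to check the level.

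Let $R_g$ be the number of rejections in $C_g$ and $R=\sum_gR_g$. For $i\in C_g\cap H_0$ let $R_g'$ and $R'$ be these numbers after $p_i^\ast$ has been replaced by $1$. They are independent of $p_i^\ast$. At most $R_g'$ of the other p-values in $C_g$ are at most $c_{R_g'+1}$. If $i$ is rejected, we therefore have $p_i^\ast\le c_{R_g'+1}$, and $R\ge R'+1$ by monotonicity. So $i$ contributes at most
$$\E\frac{c_{R_g'+1}}{R'+1}\le\frac1\nu\left(\frac{\alpha^2}G+\alpha'\,\E\frac{R_g'}{R'+1}\right)\le\frac1\nu\left(\frac{\alpha^2}G+\alpha'\,\E\frac{R_g}{R+1}\right)$$
to the fdr. The last step uses $R_g'\le R_g$ and $R'-R_g'=R-R_g$. The sum over $i$ is at most $\alpha^2+\alpha'=\alpha$.
\end{proof}

\begin{lemma}
\label{lemma_sum}
Let $z\to0$ and $M=\lfloor1/(z\log(1/z))\rfloor$. Then $zM\to0$ and, uniformly in $u>0$,
$$z\sum_{\ell=1}^M\frac1{\max(\ell,M/u)+2}\ge(1-o(1))\,L(\min(uz,1),z).$$
\end{lemma}

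\begin{proof}
Let $D=\log M$ and $b=\max(M/u,D)$. For $x\in[\ell-1,\ell]$, the $\ell$th denominator is at most $(1+3/D)\max(x,b)$. Moreover,
$$\int_0^M\frac{dx}{\max(x,b)}=L(M/b,1)=\min\big(L(u,1),L(M/D,1)\big).$$
The claim follows from $L(M/D,1)/L(1/z,1)\to1$ and $zL(u,1)=L(uz,z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_sharp}]
The upper bounds follow from Theorem \ref{theorem_ratio} with $\kappa=\alpha$ and from Theorem \ref{theorem_count}.

For the lower bounds we use Example \ref{example_classes}. In each class, the first $M$ hypotheses are false with p-value $0$, and the other $\nu-M$ are true with uniform p-values. The first iteration resolves the latter and leaves the former unsampled. The second iteration resolves a selection of the false null hypotheses, chosen in view of the first. Later iterations sample all hypotheses. An unsampled hypothesis has lower limit $0$ and upper limit $1$. We argue on $F$, which costs a factor $1-\epsilon$, and let $\nu\to\infty$ with the other parameters fixed.

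1. Replacing $G$ by $\min(G,\lceil\eta\rceil)$ does not increase $\Phi$ and leaves $L(\min(\eta\alpha,1),G\alpha)$ unchanged. We may thus assume that $z=G\alpha\to0$.

For $g\le G$ and $1\le\ell\le M$, let $E_{g,\ell}$ be the event that exactly one null p-value is at most $c_{M+2}$, that it belongs to class $g$, and that it lies in $(c_\ell,c_{\ell+1}]$. These events are disjoint and can be recognised after the first iteration. Their probabilities satisfy
$$\lim_{\nu\to\infty}\PP(E_{g,\ell})=\alpha'e^{-G\alpha'(M+1)-\alpha^2}\ge\alpha'e^{-z(M+2)}.$$
On $E_{g,\ell}$ we have $\lA_1=\emptyset$ and $|\uA_1|=|\uA_2|=GM+1$. Let
$$K_\ell=\max\big(\ell+1,\lceil(GM+1)/\eta\rceil\big)\le GM+1.$$
Select $K_\ell-1$ false null hypotheses, at least $\ell$ of them in class $g$. Then $\lA_2$ consists of these and one true null hypothesis. Hence $s=2$ and $\fdp(\lA_s)=1/K_\ell$. As $K_\ell\le\max(\ell,GM/\eta)+2$,
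$$\Phi(\alpha,G,\eta)\ge(1-\alpha)\,e^{-z(M+2)}\,z\sum_{\ell=1}^M\frac1{\max(\ell,GM/\eta)+2}.$$
Lemma \ref{lemma_sum} with $u=\eta/G$ completes this part.

2. Let $M=k$ and select $d_g$ false null hypotheses in class $g$, where $\sum_gd_g=k$. Every null p-value in class $g$ which is at most $c_{d_g+1}$ is then rejected in the second iteration. Choose the $d_g$ to maximise the total number of these. The algorithm either stops in the first iteration with only false rejections, or it stops in the second.

Since $c_{d_g+1}\ge\alpha'd_g/\nu$, the Poisson limit of the uniform counts gives
$$\Psi(\alpha,G,k)\ge\E\frac X{k+X},\qquad X=\max_{d_1+\cdots+d_G=k}\sum_{g=1}^G\Pi_g(\alpha'd_g),$$
where the $\Pi_g$ are independent Poisson processes of rate one.

For $a>1$, the Pollaczek-Khinchine formula for the mean workload of the M/D/1 queue \citep{Asmussen03} states that
$$f(a):=\E\sup_{u\ge0}(\Pi_g(u)-au)=\frac1{2(a-1)}.$$
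Let $\sigma_g$ be the point at which the supremum is attained. Evaluating the process with slope $\tilde a>1$ at $\sigma_g$ gives $f(\tilde a)\ge f(a)-(\tilde a-a)\E\sigma_g$. Taking $\tilde a$ on either side of $a$ shows that $\E\sigma_g$ is finite and equals $-f'(a)$. Fix $x'\in(0,x)$ and let $a=1+(2x')^{-1/2}$. Then
$$\E\sigma_g=x',\qquad\E\,\Pi_g(\sigma_g)=f(a)+ax'=x'+\sqrt{2x'}.$$
As $\alpha'\to0$ and $\alpha'k/G\to x>x'$, the law of large numbers gives $\sum_g\lceil\sigma_g/\alpha'\rceil\le k$ with probability tending to one. On this event $X\ge\sum_g\Pi_g(\sigma_g)$, and this sum divided by $G$ tends to $x'+\sqrt{2x'}$ in probability. Since $G/k\sim\alpha/x\to0$,
$$\liminf\Psi(\alpha,G,k)/\alpha\ge(x'+\sqrt{2x'})/x.$$
Letting $x'\uparrow x$ gives $1+\sqrt{2/x}$, which is the limit of $(\alpha+\sqrt{2G\alpha/k})/\alpha$.
\end{proof}

\subsection{Proofs of Section \ref{subsection_naive}}
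The next lemma lets us prescribe the order in which upper limits pass given targets. We call the hypotheses it provides \textit{clocks}.

\begin{lemma}
\label{lemma_clock}
Consider the improved na\"ive method with error $\epsilon$. Let $J\le m$, $b_1,\ldots,b_J\in(0,1)$, $\delta>0$ and $n_0\in\N$. There are $x_j\in(b_j-\delta,b_j)$ and times $n_0<n_1<\cdots<n_J$ with the following property. Given any $p^\ast$ with $p_j^\ast=x_j$ for $j\le J$, with probability at least $1-3\epsilon$ the event $F$ occurs and
$$(\overline p_{n_l})_j\le b_j\iff j\le l\qquad\text{for all }1\le j\le J,~0\le l\le J.$$
\end{lemma}

\begin{proof}
Suppose $n_{j-1}$ has been chosen. For a hypothesis with p-value $x$, the probability that its upper limit at time $n_{j-1}$ is at most $b_j$ is a polynomial in $x$. By the coverage property it is at most $\epsilon/m$ for $x>b_j$. It is therefore at most $2\epsilon/m$ at some positive $x_j\in(b_j-\delta,b_j)$. Choose $n_j>n_{j-1}$ such that \eqref{eq_length} is smaller than $b_j-x_j$. The claim follows from a union bound and the monotonicity of the upper limits in time.
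\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_naive}]
Let $m>M$, $\tau_j=\alpha j/m$ and $K=\lceil M/\eta\rceil$. The number of rejections of the Benjamini-Hochberg procedure is the largest $j$ such that at least $j$ of its arguments are at most $\tau_j$.

We use $M-1$ false null hypotheses. Of these, $K-1$ have p-value $0$. The other $M-K$ are clocks with targets $\tau_{K+1},\ldots,\tau_M$ and $\delta=\tau_1$. Here $n_0$ is so large that all hypotheses other than the clocks are resolved from then on. By construction,
\begin{equation}
\label{eq_short}
\text{exactly $j-1$ non-null p-values are at most $\tau_j$, for $K\le j\le M$.}
\end{equation}

For $1\le\ell\le M$ let $E_\ell$ be the event that one null p-value lies in $(\tau_{\ell-1},\tau_\ell]$ and that the $j$th smallest of the other $m-M$ null p-values exceeds $\tau_{M+j}$ for every $j$. Given that the others exceed $\tau_M$, they are uniform on $(\tau_M,1]$. This distribution assigns probability $\alpha j/(m-\alpha M)\le\alpha j/(m-M)$ to $(\tau_M,\tau_{M+j}]$. By Simes' result,
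$$\PP(E_\ell)\ge(m-M+1)\,\tau_1(1-\tau_M)^{m-M}(1-\alpha)\to\alpha(1-\alpha)e^{-\alpha M}\quad\text{as }m\to\infty.$$

Suppose that $E_\ell$ and the event of Lemma \ref{lemma_clock} occur. Then $|h(p^\ast)|=M$, and $|\uA_n|=M$ for $n\ge n_0$. Let $k=\max(\ell,K)$ and consider the time $n=n_{k-K}$. Exactly $k$ upper limits are at most $\tau_k$. For $k<j\le M$, fewer than $j$ are at most $\tau_j$, because the clock with target $\tau_j$ has not passed it. Hence $|\lA_n|=k\ge M/\eta$, which implies $s\le n$ and $|\lA_s|\le k$.

On the other hand, $|\lA_s|\ge|\uA_s|/\eta\ge M/\eta$, so $j=|\lA_s|$ lies between $K$ and $k$. All members of $\lA_s$ have p-values at most $\tau_j$. By \eqref{eq_short}, one of them is a true null hypothesis, and $\fdp(\lA_s)\ge1/k$.

Summing over the disjoint events $E_\ell$ gives \eqref{eq_naive}. The last statement follows from Lemma \ref{lemma_sum} with $z=\alpha$ and $u=\eta$.
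\end{proof}

\section{An estimated threshold for which the factor $\eta$ is optimal}
\label{appendix_threshold}
We prove Theorem \ref{theorem_threshold}. The threshold will produce a poor set of rejections only if a certain count takes one particular value. In any fixed model this has a negligible effect on the fdr, but the simulation passes through that value.

Fix $a\in(0,\alpha)$ and $b\in(\max(a,1/\eta),1)$. For a large integer $K$ let $m=K^2$, $u_2=a/K$ and $u_1=(1-1/K)u_2$. With $Q_j(p)=|\{i:p_i\le u_j\}|$ define
$$\hat\alpha(p)=\begin{cases}u_2 & \text{if }Q_2(p)>K,\\ u_1 & \text{if }Q_2(p)=K\text{ and }Q_1(p)\ge bK,\\ 0 & \text{otherwise.}\end{cases}$$
This function is symmetric, non-increasing and at most $\alpha$.

We first show that \eqref{eq_estimated} has level $\alpha$. Fix a model and condition on its non-null p-values. Let $N$ be the number of null p-values which are at most $u_2$. It is a sum of independent indicators with mean $\mu\le aK$ and variance $\sigma^2\in[\mu/2,\mu]$. In the three cases, the false discovery proportion is almost surely at most $N/K$, $N/(bK)$ and $0$, respectively. The second case requires $N$ to equal one particular value $j$.

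For sums of independent indicators, $\max_j\PP(N=j)\le C/\sigma$ with an absolute constant $C$. This standard bound follows by Fourier inversion from $|\E e^{i\theta N}|\le\exp(-2\sigma^2\sin^2(\theta/2))$. Hence
$$\E(N;N=j)\le\mu\,\PP(N=j)+\sigma=O(\sqrt K).$$
The fdr is thus at most $a+O(K^{-1/2})$, uniformly over all models. This is below $\alpha$ for large $K$.

We now choose the model. Let $D=\lceil K^{2/3}\rceil$ and
$$d_1=\lceil(b-a)K\rceil+D,\qquad d_2=\lfloor(1-a)K\rfloor-D-1,$$
so that $d_1<d_2$ for large $K$. Take $d_1$ false null hypotheses with p-value $u_1/2$ and $d_2-d_1$ with p-value $(u_1+u_2)/2$. Take $3D$ further false null hypotheses as clocks, with target $u_2$ and p-values in $(u_1,u_2)$. All other hypotheses are true with uniform p-values. In Lemma \ref{lemma_clock}, choose $n_0$ so that all hypotheses other than the clocks are resolved with respect to $u_1$ and $u_2$.

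The numbers $N_1$ and $N_2$ of null p-values below $u_1$ and $u_2$ have means $aK-O(1)$ and variances at most $K$. With probability tending to one, both lie within $D$ of $aK$. Suppose that this event and the one of Lemma \ref{lemma_clock} occur. Then $l=K-d_2-N_2$ satisfies $1\le l\le2D+2<3D$. Consequently $K<Q_2(p^\ast)\le K+3D$, and $|\uA_n|=Q_2(p^\ast)$ for $n\ge n_0$.

At time $n_l$ we have $Q_2(\overline p_{n_l})=K$ and $Q_1(\overline p_{n_l})=d_1+N_1\ge bK$. Thus $\hat\alpha(\overline p_{n_l})=u_1$ and $|\lA_{n_l}|\ge bK$. As $\eta b>1$, this implies $s\le n_l$ for large $K$.

The set $\lA_s$ is non-empty because $\uA_s\supseteq h(p^\ast)$. As all upper limits are positive, $0<\hat\alpha(\overline p_s)\le\hat\alpha(\overline p_{n_l})$, and so $\hat\alpha(\overline p_s)=u_1$. Hence $\lA_s$ has at least $bK$ elements, of which at most $d_1$ are false null hypotheses. It follows that
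$$\fdr(\lA_s)\ge(1-3\epsilon-o(1))\left(1-\frac{d_1}{bK}\right)\to(1-3\epsilon)\,\frac ab\quad\text{as }K\to\infty.$$
As $a\uparrow\alpha$ and $b\downarrow\max(\alpha,1/\eta)$, the ratio $a/b$ tends to $\min(\eta\alpha,1)$. \qed

\end{document}
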